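# Robust Portfolio Control: The Gap Between Model Uncertainty and Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

A portfolio rule protected against every change in the law of market data should guarantee less than a rule protected only against wrong parameter values. We measure this difference in the factor model of Glasserman and Xu (2013), using a long-run average criterion and the same relative entropy penalty for both kinds of error. For time-invariant rules that are linear in the factors, restricting the adversary to constant parameter changes multiplies the optimal guarantee by at most four. This holds for any number of assets and factors, any quadratic transaction costs, and any degree of robustness. If the factors are time reversible with nonnegative autocorrelations, the multiple is at most two, even for an investor who learns the parameters, and two is best possible. Without this condition, learning can yield an unbounded improvement. We construct markets with two assets and four factors in which a reestimated rule guarantees, under parameter uncertainty, an arbitrarily large multiple of the fully robust value.

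*Subject classifications:* portfolio optimization; robustness; parameter uncertainty; transaction costs; relative entropy.

## 1. Introduction

An investor who distrusts a model must decide which alternatives to guard against. One choice is to keep the form of the model and doubt its coefficients, as in Goldfarb and Iyengar (2003). Another is to admit any probability law and penalize its relative entropy, as in Petersen et al. (2000) and Hansen and Sargent (2007). The second choice gives wider protection and often an easier optimization problem. Its drawback is that the worst case may be an elaborate scenario that the investor has no reason to fear.

Glasserman and Xu (2013) apply the second approach to the trading model of Gârleanu and Pedersen (2013), in which mean-reverting factors predict returns and trading is costly. They point out, in their §2.2, that their adversary can imitate errors in the factor loadings and mean-reversion rates, and that it can also do more. Its optimal strategy makes the drifts of factors and returns depend on the investor's holdings, which no change of parameters can reproduce. They do not quantify this extra power. We ask how far their guarantee can be improved if it is taken away.

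Let $V$ be their robust value. Suppose the adversary pays the same penalty but may only choose new constant values for the loadings, the mean-reversion matrix, and the covariance of factor shocks. Let $V_L$ be the best guarantee of a time-invariant rule linear in the factors. Let $V_I$ be the value to an investor who is informed of the adversary's choice; in the long run, reestimating the model attains this value. Then $V\le V_L\le V_I$, and we prove the following.

- In every model, $V_L\le 4V$ (Theorem 1).
- If the factors are time reversible with nonnegative autocorrelations, then $V_I\le 2V$ (Theorem 2). The constant cannot be lowered, even for $V_L$ with one asset and one factor (Theorem 3).
- In general $V_I/V$ is unbounded, even with two assets, four factors, and a diagonal mean-reversion matrix (Theorem 4).

The first and last results together show that the parametric game has an unbounded minimax gap. Theorem 1 therefore cannot be proved by finding parameter values that are bad for every rule. We instead construct parameter values that are bad for every rule that withstands slowly decaying oscillations of the factors.

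The closest conceptual work is Hansen and Sargent (2022), who develop preferences that distinguish structured models from unstructured alternatives. Taşkesen et al. (2025) study the optimality of linear policies in distributionally robust linear-quadratic control, and Martin and Belgioioso (2026) study the suboptimality and sample complexity of such controllers. Dimension-free bounds on conservatism are familiar from robust optimization; see, e.g., Ben-Tal and Nemirovski (2002). Our two adversaries also resemble the history-dependent and purely forward-looking policymakers of Woodford (2003). We are not aware of an earlier uniform comparison of the values studied here.

Section 2 defines the three values, and §3 solves the unrestricted problem in a form suited to comparing them. Sections 4 and 5 give the upper bounds, and §6 gives the examples. Longer proofs are in the appendices.

## 2. Problem Formulation

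### 2.1. Dynamics and Objective

In the nominal model, excess price changes $r_t\in\mathbb R^{n_x}$ and factors $f_t\in\mathbb R^{n_f}$ satisfy

$$
r_{t+1}=Bf_t+u_{t+1},\qquad f_{t+1}=Cf_t+v_{t+1}.\tag{1}
$$

The noise sequences are independent and i.i.d. centered normal, with covariances $\Sigma_u>0$ and $\Sigma_v>0$. We assume that $B\neq0$ and that $C$ is *stable*, meaning that its spectral radius is less than one. We write $|x|_P^2=x^\top Px$ and $\Delta x_t=x_t-x_{t-1}$, and $E_t$ denotes conditional expectation at time $t$.

Let $\mathcal Q$ be the set of stationary laws of $(r_t,f_t)$ with finite second moments and finite relative entropy rate $\mathbf R(Q)$. This rate is the expected relative entropy of the conditional law of $(u_{t+1},v_{t+1})$, defined through (1), with respect to its nominal law.

A *linear rule* $K$ holds the portfolio $x_t=\sum_{j\ge0}K_jf_{t-j}$, where $\sum_j\|K_j\|<\infty$. Its penalized performance is

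$$
J(K,Q)=E^Q\Big[x_t^\top r_{t+1}-\tfrac12|x_t|^2_{\Gamma_0}-\tfrac12|\Delta x_t|^2_\Lambda\Big]+\theta\,\mathbf R(Q).\tag{2}
$$

Here $\Lambda>0$ measures transaction costs, and $\theta>0$ is the robustness parameter. With $\Gamma_0=\gamma\Sigma_u$, this is the long-run average form of criterion (8) in Glasserman and Xu (2013). We allow any risk matrix $\Gamma_0>0$; our examples have $\Gamma_0=\gamma\Sigma_u$.

Linear changes of coordinates and a rescaling of $J$ let us assume $\theta=1$, $\Lambda=I$, and $\Sigma_v=I$. We do so unless we state otherwise.

### 2.2. Three Robust Formulations

Let $\mathcal P\subset\mathcal Q$ consist of the *parametric laws*, obtained from (1) by replacing $(B,C,\Sigma_v)$ with any $(B',C',\Sigma_v')$ such that $C'$ is stable and $\Sigma'_v>0$. Changing $\Sigma_u$ or correlating the two noises would add entropy without affecting the expectation in (2), so we omit these changes. Define

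$$
V=\sup_K\inf_{Q\in\mathcal Q}J(K,Q),\qquad
V_L=\sup_K\inf_{Q\in\mathcal P}J(K,Q),\qquad
V_I=\inf_{Q\in\mathcal P}\sup_KJ(K,Q).
$$

Clearly $V\le V_L\le V_I$. The last value can be attained without being told the parameters.

**Proposition 1.** *There is a single adapted policy whose long-run average expected reward, under every $Q\in\mathcal P$, equals that of the best linear rule for $Q$. No adapted policy with $\sup_tE^Q|x_t|^2<\infty$ does better.*

The policy is the nonrobust rule of Gârleanu and Pedersen (2013), evaluated at least-squares estimates and truncated.

**Remark 1.** Theorems 1–4 also apply to the discounted criterion of Glasserman and Xu, started from $x_{-1}=0$ and $f_0=0$. With discount factor $\beta$, admit rules with $\sum_j\beta^{j/2}\|K_j\|<\infty$ and parameters with $\sqrt\beta\,C'$ stable. Multiply the response at lag $j$ to each factor shock by $\beta^{j/2}$, and sum over the dates of the shocks. The discounted criterion becomes $\beta/(1-\beta)$ times (2), with $(C,\Lambda,\Sigma_u,\Gamma_0)$ replaced by

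$$
\big(\sqrt\beta\,C,\ \ \sqrt\beta\,\Lambda,\ \ \Sigma_u/\beta,\ \ \gamma\Sigma_u+(1-\sqrt\beta)^2\Lambda\big).
$$

From a zero position, the same substitution turns the deterministic game behind their Bellman equation into (3) below, so their value is $\beta V/(1-\beta)$. The upper bounds thus hold for every $\beta$. In our examples $\Lambda$, $\Sigma_u$, and $\Gamma_0$ are multiples of the identity, so each example arises in this way for $\beta$ close enough to one. Proposition 1 is specific to the average criterion.

## 3. The Unrestricted Robust Problem

### 3.1. Solution to the Bellman Equation

Set $\Gamma=\Gamma_0+\Sigma_u$. For deterministic square-summable sequences $x$ and $v$, with $f_{t+1}=Cf_t+v_{t+1}$, define

$$
2U(x_{-1},f_0)=\min_v\max_x\sum_{t\ge0}\Big(2x_t^\top Bf_t-|x_t|_\Gamma^2-|\Delta x_t|^2+|v_{t+1}|^2\Big).\tag{3}
$$

**Lemma 1.** *The game (3) has a saddlepoint, and $2U(x,f)=-x^\top Nx+2x^\top Mf+f^\top Wf$ with $0<N<I$ and $W\ge0$. With $A=I-N$ and $S=I+W$,*

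$$
\begin{aligned}
W&=M^\top A^{-1}M+C^\top(I-S^{-1})C,\\
B&=A^{-1}M-MS^{-1}C,\\
N^2A^{-1}&=\Gamma+MS^{-1}M^\top.
\end{aligned}\tag{4}
$$

*The matrix $S^{-1}C$ is stable. The rule $x^*_t=Ax^*_{t-1}+Mf_t$ has performance at least $\psi:=\frac12\log\det S>0$ under every $Q\in\mathcal Q$.*

Equations (4) and the rule $x^*$ are the undiscounted versions of Proposition 8 and Lemma 3 of Glasserman and Xu (2013). We include a proof because their results presuppose a solution.

### 3.2. A Change of Variables

For upper bounds, it helps to absorb the risk penalty into the adversary. The *auxiliary problem*, with criterion $\bar J$, replaces $(\Gamma_0,\Sigma_u)$ by $(0,\Gamma)$.

**Lemma 2.** *Let $\bar Q$ be an auxiliary law under which $u_{t+1}$ equals $\Gamma\rho_t$ plus independent $N(0,\Gamma)$ noise, where $\rho_t$ is linear in current and past factors. Let $Q$ have the same factor law, with $u_{t+1}$ equal to $\Sigma_u\rho_t$ plus independent $N(0,\Sigma_u)$ noise. Then $J(K,Q)\le\bar J(K,\bar Q)$ for every $K$. If $\bar Q$ is parametric, so is $Q$.*

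*Proof.* Direct subtraction gives $\bar J-J=\frac12E|x_t+\rho_t|^2_{\Gamma_0}$. □

From here through §5, laws refer to the auxiliary problem. Let $n=n_x+n_f$, and define

$$
\eta_{t+1}=\begin{bmatrix}\Gamma^{-1/2}u_{t+1}\\ S^{1/2}(f_{t+1}-S^{-1}Cf_t)\end{bmatrix},\qquad y_t=A^{-1/2}Mf_t,
$$

$$
L=\big[\Gamma^{1/2},\ MS^{-1/2}\big],\qquad O=A^{1/2}N^{-1}L=[O_u,O_v],\qquad w_{t+1}=\eta_{t+1}+L^\top x_t^*.
$$

The blocks of $\eta$ are denoted by $\eta^u$ and $\eta^v$. By (4), $OO^\top=I$ and

$$
r_{t+1}=A^{-1/2}y_t-A^{1/2}y_{t+1}+L\eta_{t+1}.\tag{5}
$$

We use $z$ for the lag operator, $\int$ for the average over $|z|=1$, and $\|\cdot\|_F$ for the Frobenius norm. A star on a matrix denotes its conjugate transpose. Then $y_t=h(z)\eta_{t+1}$, where

$$
h(z)=zA^{-1/2}M(I-zS^{-1}C)^{-1}S^{-1/2}\,[0,\ I].
$$

**Lemma 3.** *We have $\|h(z)\|<1$ for $|z|\le1$, and*

$$
\int\|h\|_F^2\le-\int\log\det(I-h^*h)=2\psi.\tag{6}
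$$

*For a Gaussian law $Q\in\mathcal Q$, let $\Omega$ be the conditional covariance of $\eta_{t+1}$. For a linear rule, let $\tilde x=x-x^*$. Then*

$$
2\mathbf R(Q)=2\psi+E|\eta_{t+1}|^2-E|y_t|^2-n-\log\det\Omega,\tag{7}
$$

$$
2\bar J(K,Q)=2\psi+E\big[|w_{t+1}|^2+2\tilde x_t^\top Lw_{t+1}-|\Delta\tilde x_t|^2\big]-n-\log\det\Omega.\tag{8}
$$

The equality in (6) is an instance of the entropy integral of risk-sensitive control (Glover and Doyle 1988).

Next set $G=I+O^\top h$ and $F=(1-z)O^\top A(I-zA)^{-1}$. The filter taking $\eta$ to $w$ is

$$
I+O^\top N(I-zA)^{-1}h=G-Fh.\tag{9}
$$

It is invertible throughout the closed unit disk, because $\|N(I-zA)^{-1}\|\le1$ there.

**Proposition 2.** $V=\psi$.

*Proof.* By (9), there is a stationary law under which $w$ is the innovation sequence and is i.i.d. standard normal. It has the form required in Lemma 2, with $\rho_t=-x_t^*$. Under this law, (8) gives $\bar J=\psi-\frac12E|\Delta\tilde x_t|^2$. Thus $V\le\psi$, and Lemma 1 gives the reverse inequality. □

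## 4. Parameter Uncertainty with Linear Rules

### 4.1. A Positivity Condition

Fix a linear rule. By (9), we can write $\tilde x_t=X(z)w_{t+1}$, where $X$ is analytic in the disk, continuous on its closure, and zero at the origin. The expectation in (8) equals $\int\operatorname{tr}(\Psi\Sigma_w)$, where $\Sigma_w$ is the spectral density of $w$ and

$$
\Psi=I+X^*L+L^\top X-|1-z|^2X^*X.\tag{10}
$$

**Lemma 4.** *If $n_f\ge2$ and $\inf_{Q\in\mathcal P}\bar J(K,Q)>-\infty$, then $\Psi(z)\ge0$ for all $|z|=1$.*

Two factors are enough to produce a nearly undamped oscillation at any frequency. The adversary can therefore exploit any frequency at which $\Psi$ has a negative direction. The idea is related to the necessity part of the small-gain theorem (Zhou et al. 1996).

### 4.2. A Dimension-Free Bound

**Theorem 1.** *In every model of §2, $V_L\le4V$. More precisely, there is one parametric law that holds to at most $4V$ every linear rule whose performance is bounded below on $\mathcal P$.*

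The rule of Glasserman and Xu therefore earns at least a quarter of the best linear guarantee under parameter uncertainty, while retaining its protection against all of $\mathcal Q$.

When $n_f\ge2$, the law in the theorem gives $\eta$ the spectral density $(G^*G+\frac12h^*h)^{-1}$. Returns under this law may be quite predictable. But a rule with $\Psi\ge0$ cannot lose when the spectral density of $w$ is increased with the term $\log\det\Omega$ held fixed. The proof increases that density until little predictability remains.

## 5. Parameter Uncertainty with an Informed Investor

### 5.1. Shadow Prices

To bound $V_I$, we need a parametric law that limits every rule. We use the standard shadow-price duality for convex trading costs; see, e.g., Guasoni and Rásonyi (2015).

**Lemma 5.** *Let $Q$ be parametric, and let $d_t=E_t\eta_{t+1}$. If $p_t$ is linear in $f_t$ and $E_t[r_{t+1}+\Delta p_{t+1}]=0$, then*

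$$
2\sup_K\bar J(K,Q)\le2\psi+E\big[|d_t|^2+|p_t|^2-|y_t|^2\big]+\operatorname{tr}\Omega-n-\log\det\Omega.\tag{11}
$$

*Proof.* By stationarity, $E[x_t^\top r_{t+1}]=E[\Delta x_t^\top p_t]\le\frac12E|\Delta x_t|^2+\frac12E|p_t|^2$. Now use (7). □

We will find shadow prices through the following consequence of (5):

$$
E_t\big[r_{t+1}+A^{1/2}\Delta y_{t+1}\big]=NA^{-1/2}(y_t+Od_t).\tag{12}
$$

### 5.2. Reversible Factors

**Condition 1.** *In the original coordinates, $C\Sigma_v$ is symmetric and positive semidefinite.*

Equivalently, the nominal factor process is time reversible and every linear combination of factors has nonnegative autocorrelations. Independent AR(1) factors with nonnegative coefficients qualify. The condition does not restrict loadings, risk, or transaction costs.

**Theorem 2.** (i) *Under Condition 1, $V_I\le2V$.* (ii) *If $n_f=1$, then $V_I\le3V$, whether or not Condition 1 holds.*

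Part (ii) supplies the one-factor case of Theorem 1. Part (i) and Proposition 1 show that, under Condition 1, even an investor who is sure of the model's form and learns its parameters can at most double the robust guarantee.

## 6. Lower Bounds

### 6.1. The Factor Two Is Best Possible

**Theorem 3.** *Among models with one asset, one factor, and $0<C<1$, the supremum of $V_L/V$ is $2$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take $C=c\in(0,1)$, $\Sigma_u=\sigma^2=(1-c)^2/c$, $\Gamma_0=g>0$, and $B=\varepsilon$. Define $a,a_0\in(0,1)$ by

$$
(1-a)^2/a=g+\sigma^2,\qquad(1-a_0)^2/a_0=g.
$$

Equations (4) give $M=A\varepsilon/(1-Ac/S)$ and $W=M^2/A+c^2W/S$. As $\varepsilon\to0$, it follows that $S\to1$, $A\to a$, and

$$
\frac{V}{\varepsilon^2}\to\frac{a}{2(1-c^2)(1-ac)^2}.\tag{13}
$$

Consider the rule $x_t=\varepsilon\hat x_t$, where $\hat x_t=a_0\hat x_{t-1}+sf_t$ and $s$ is a constant. Minimizing $J$ over $B'$ leaves $\varepsilon^2\phi+\mathbf R_v$, where $\mathbf R_v$ is the entropy rate of the factor law and

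$$
\phi=E[\hat x_tf_t]-\frac{\sigma^2(E[\hat x_tf_t])^2}{2Ef_t^2}-\tfrac12E\big[g\hat x_t^2+(\Delta\hat x_t)^2\big].
$$

The function $\phi$ is continuous in $(C',\Sigma_v')$, and $|\phi|$ is at most a constant times $Ef_t^2$. The entropy inequality gives

$$
Ef_t^2\le\frac{Ev_t^2}{(1-c)^2}\le\frac{4\mathbf R_v+2\log2}{(1-c)^2}.
$$

Hence laws with $\mathbf R_v\ge\varepsilon$ are irrelevant to the infimum when $\varepsilon$ is small. For the remaining laws, $(C',\Sigma'_v)\to(c,1)$. So $\varepsilon^{-2}\inf_{\mathcal P}J$ converges to the nominal value of $\phi$, which is

$$
\frac1{1-c^2}\Big[\frac{s}{1-a_0c}-\frac{s^2}{2}\Big(\frac{\sigma^2}{(1-a_0c)^2}+\frac1{a_0}\Big)\Big].
$$

Maximizing over $s$ and dividing by (13), we get

$$
\liminf_{\varepsilon\to0}\frac{V_L}{V}\ge\frac{(1-ac)^2}{a\,[\sigma^2+(1-a_0c)^2/a_0]}.
$$

As $g\to0$, we have $a\to c$ and $a_0\to1$, and the right side tends to $1+c$. Finally, let $c\to1$. □

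The improved rule holds an inventory that is nearly uncorrelated with the current factor, so an error in $B$ does it little harm. An unrestricted adversary can shift returns by $-\sigma^2x_t$, lowering $J$ by $\frac12\sigma^2Ex_t^2$. Since $E\hat x_t^2\to\infty$ as $g\to0$, the same rule can lose an arbitrarily large multiple of $V$ against $\mathcal Q$.

### 6.2. An Unbounded Gain from Learning

Fix a small $\delta>0$, and set

$$
D=\begin{bmatrix}\delta^2&0\\0&\delta\end{bmatrix},\qquad
P=\begin{bmatrix}\delta&0\\0&\delta^2\end{bmatrix},\qquad
Z=-P^{-1}\begin{bmatrix}1/2&\delta^{-1/2}\\-\delta^{-1/2}&1/2\end{bmatrix}.
$$

Then $Z^\top P+PZ=-I$ and $(\operatorname{tr}Z)^2\le\delta^{-4}<4\det Z$. The eigenvalues of $Z$ are therefore nonreal and have negative real parts.

The factors are $f_t=(e_t,s_t)\in\mathbb R^2\times\mathbb R^2$, two one-period signals and their slowly decaying moving sums:

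$$
e_{t+1}=\omega_{t+1},\qquad s_{t+1}=(1-\varepsilon)s_t+\omega_{t+1}+\varepsilon^2\omega'_{t+1},\qquad
Bf_t=D(e_t-\varepsilon s_t-\varepsilon^2Zs_t).\tag{14}
$$

Here $\omega$ and $\omega'$ are independent standard normal sequences, so $\Sigma_v$ is positive definite but not normalized. Take $\Lambda=I$, $\theta=1$, and $\Gamma_0=\Sigma_u=\varepsilon^4I$.

**Theorem 4.** *For every sufficiently small $\delta$, the models (14) satisfy*

$$
\limsup_{\varepsilon\to0}V\le2\delta^2,\qquad\liminf_{\varepsilon\to0}V_I\ge\delta/3.
$$

*Thus $V_I/V$ and, by Theorem 1, $V_I/V_L$ are unbounded over models with two assets, four factors, and diagonal $C$.*

An adversary can respond to a shock in (14) in two ways. It can reverse the price move before the investor profits much from it, or it can make the move permanent. Reversal is cheap for the first asset, and permanence is cheap for the second. The unrestricted adversary combines the two responses. Because $Z$ has no real eigenvector, making any move permanent occupies both slow factors. A parametric adversary then has no state variable left with which to carry out a reversal.

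## 7. Concluding Remarks

For linear rules, robustness to the entire law of the data costs at most a factor of four relative to robustness to parameters. With reversible, nonnegatively autocorrelated factors, the worst-case factor is exactly two, and learning does not increase it. In general, an investor who trusts the form of the model and reestimates it can do better by an unbounded factor.

We have not determined the best constant in Theorem 1, which lies between two and four. Our results also concern the penalized problem; we make no claim about ratios of values under a fixed entropy budget.

## Appendix A. Proofs for §§2–3

**Proof of Proposition 1.** Let $0<A_0<I$ solve $(I-A_0)^2A_0^{-1}=\Gamma_0$. Given $Q\in\mathcal P$, put $M'=\sum_{j\ge0}A_0^{j+1}B'(C')^j$, so that $B'=A_0^{-1}M'-M'C'$. For an adapted policy with bounded second moments, summation by parts shows that the expected reward over $T$ periods is

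$$
\tfrac12\sum_{t<T}E\Big[|M'f_t|^2_{A_0^{-1}}-|x_t-A_0x_{t-1}-M'f_t|^2_{A_0^{-1}}\Big]+O(1).\tag{15}
$$

The linear rule $x_t=A_0x_{t-1}+M'f_t$ is therefore optimal.

Let $\hat M_t$ be $M'$ evaluated at the least-squares estimates of $(B',C')$ available at time $t$. Replace it by zero if it is undefined or if $\|\hat M_t\|>\log(t+1)$. Sample second moments have variance $O(1/t)$, so any fixed deviation of $\hat M_t$ from $M'$ has probability $O(1/t)$. Hence $E\|\hat M_t-M'\|^4\to0$, and $E|(\hat M_t-M')f_t|^2\to0$ by Cauchy–Schwarz. The policy $x_t=A_0x_{t-1}+\hat M_tf_t$ has bounded second moments and, by (15), attains the optimal average. □

**Proof of Lemma 1.** The payoff in (3) is a continuous quadratic function on $\ell^2\times\ell^2$, strongly concave in $x$ and strongly convex in $v$. It has a unique saddlepoint, which is linear in the initial state, so $U$ is a quadratic form. The choice $v=0$ gives $U(x_{-1},0)\le0$, and the choice $x=0$ gives $U(0,f_0)\ge0$. Thus $N\ge0$ and $W\ge0$.

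Fixing the first moves and taking the value of the remaining game preserves the saddlepoint inequalities. Therefore

$$
2U(x_-,f)=\max_x\Big\{2x^\top Bf-|x|_\Gamma^2-|x-x_-|^2+\min_v\big[|v|^2+2U(x,Cf+v)\big]\Big\}.\tag{16}
$$

The inner minimum is $|Cf|^2-|Cf-M^\top x|^2_{S^{-1}}-|x|_N^2$. Put $A=(I+N+\Gamma+MS^{-1}M^\top)^{-1}$, so that $0<A<I$. The right side of (16) is then

$$
-|x_-|^2+|x_-+(B+MS^{-1}C)f|_A^2+|Cf|^2_{I-S^{-1}}.
$$

Matching coefficients gives $A=I-N$, equations (4), and the maximizer $Ax_-+Mf$. Because $B\ne0$, we have $M\ne0$ and $\psi>0$.

With $\bar C=S^{-1}C$, the first equation in (4) reads

$$
W-\bar C^\top W\bar C=M^\top A^{-1}M+(C-\bar C)^\top(C-\bar C).
$$

An eigenvector of $\bar C$ with eigenvalue of modulus at least one would be annihilated by $C-\bar C$. This would contradict the stability of $C$.

Finally, under the nominal noise law,

$$
-\log E\exp\{-x^\top u-U(x,Cf+v)\}=\psi-\tfrac12|x|^2_{\Sigma_u}+\min_v\big[\tfrac12|v|^2+U(x,Cf+v)\big].
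$$

Apply the Gibbs variational inequality and (16) to the rule $x^*$. Under any $Q$, its conditional expected reward plus the conditional relative entropy is at least $\psi+U(x^*_{t-1},f_t)-E_tU(x_t^*,f_{t+1})$. Taking stationary expectations gives $J\ge\psi$. □

**Proof of Lemma 3.** Let $\xi=(\Gamma^{-1/2}u,v)$. The first equation in (4) gives

$$
|\xi_{t+1}|^2+|f_{t+1}|_W^2-|f_t|^2_W=|\eta_{t+1}|^2-|y_t|^2.\tag{17}
$$

We have $\xi=T(z)\eta$, where $T=\operatorname{diag}\big(I,(I-zC)(I-z\bar C)^{-1}S^{-1/2}\big)$ is analytic and invertible on the closed disk. Applying the Hermitian form of (17) to complex exponentials gives $I-h^*h=T^*T>0$ on the circle. The maximum principle yields $\|h\|<1$ on the disk. Jensen's formula yields $\int\log\det T^*T=\log|\det T(0)|^2=-2\psi$, which proves (6).

The conditional covariance of $\xi_{t+1}$ has determinant $\det\Omega/\det S$. The Gaussian relative entropy formula and (17) now give (7).

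Since $LL^\top=A^{-1}+A-2I$, every stationary $x$ with finite variance satisfies

$$
E|x_t-Ax_{t-1}|^2_{A^{-1}}=E|\Delta x_t|^2+E|L^\top x_t|^2.\tag{18}
$$

Combining (5), (17), and (18), we obtain

$$
E\big[2x_t^\top r_{t+1}-|\Delta x_t|^2+|\xi_{t+1}|^2\big]=E|\eta_{t+1}+L^\top x_t|^2-E|x_t-Ax_{t-1}-Mf_t|^2_{A^{-1}}.
$$

The right side is $E|w_{t+1}+L^\top\tilde x_t|^2-E|\tilde x_t-A\tilde x_{t-1}|^2_{A^{-1}}$. Applying (18) to $\tilde x$ proves (8). □

## Appendix B. Proofs for §4

We use the classical spectral factorization theorem (Youla 1961, Rosenblum and Rovnyak 1985). A real rational matrix function that is finite and positive definite on the unit circle can be written as $oo^*$, and also as $\tilde o^*\tilde o$. The factors are real rational, and they are analytic and invertible on the closed disk. If the function is a trigonometric polynomial of degree at most one, the factors are polynomials of degree at most one (the matrix Fejér–Riesz theorem).

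**Proof of Lemma 4.** On the circle, the filter taking $(\eta^u_{t+1},f_t)$ to $w_{t+1}$ is continuous and invertible. We may therefore regard $\Psi(z)$ as a Hermitian form in amplitudes $(\hat u,\hat f)$. Suppose this form is negative at $(\hat u,\hat f)$ for some $z_0$. By continuity, and because $n_f\ge2$, we may assume that $z_0$ is nonreal and that $\operatorname{Re}\hat f$ and $\operatorname{Im}\hat f$ are linearly independent.

Choose real matrices $C_1$ and $B_1$ such that $C_1\hat f=z_0^{-1}\hat f$ and $B_1\hat f=\hat u$, with $C_1$ vanishing on the orthogonal complement of these two real vectors. For $0<\rho<1$, take

$$
B'=B+\Gamma^{1/2}B_1,\qquad C'=\rho C_1,\qquad\Sigma_v'=I.
$$

If $\Pi$ is the spectral projection of $C_1$ onto the span of $\hat f$, then

$$
(I-zC')^{-1}=\frac{\Pi}{1-\rho z/z_0}+\frac{\overline\Pi}{1-\rho z/\bar z_0}+(I-\Pi-\overline\Pi).
$$

Multiply the spectral measure of $(\eta^u_{t+1},f_t)$ by $1-\rho^2$, and let $\rho\uparrow1$. It converges weakly to a positive multiple of $(\hat u,\hat f)(\hat u,\hat f)^*$ at $z_0$, plus the conjugate mass at $\bar z_0$. The matrix $\Omega$ does not depend on $\rho$. By (8), $(1-\rho^2)\bar J$ has a negative limit, so $\bar J\to-\infty$. □

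**Proof of Theorem 1.** The case $n_f=1$ follows from Theorem 2(ii), whose proof is independent of this one. Assume $n_f\ge2$, and put

$$
\mathcal G=\begin{bmatrix}G\\ h/\sqrt2\end{bmatrix},\qquad\kappa=\int\log\det\mathcal G^*\mathcal G.
$$

*Step 1: A parametric law.* The quadratic form $\eta^*\mathcal G^*\mathcal G\eta$ equals

$$
|\eta^u+O_u^\top y|^2+|\eta^v+O_v^\top y|^2+\tfrac12|y|^2.
$$

Substitute $\eta^v=S^{1/2}(z^{-1}I-\bar C)f$ and $y=A^{-1/2}Mf$. The last two terms become a form in $f$ whose matrix is a trigonometric polynomial of degree at most one. It is positive definite because $G$ is invertible. By spectral factorization, this matrix equals $(I-zC')^*(\Sigma'_v)^{-1}(I-zC')$ for some stable $C'$ and some $\Sigma_v'>0$.

Let $Q^\circ$ have these parameters and $B'=B-\Gamma^{1/2}O_u^\top A^{-1/2}M$. Its standardized innovations are

$$
\eta^u_{t+1}+O_u^\top y_t\qquad\text{and}\qquad(\Sigma_v')^{-1/2}(f_{t+1}-C'f_t).
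$$

Thus $\eta$ has spectral density $(\mathcal G^*\mathcal G)^{-1}$ under $Q^\circ$. The filter from $\eta$ to these innovations is analytic and invertible on the closed disk, so Jensen's formula gives $-\log\det\Omega=\kappa$.

*Step 2: $\kappa\le2\psi$.* Because $OO^\top=I$,

$$
\tfrac12\mathcal G^*\mathcal G+\tfrac12(I-h^*h)=\big(I+\tfrac12O^\top h\big)^*\big(I+\tfrac12O^\top h\big).
$$

The function $I+\frac12O^\top h$ is invertible on the closed disk and equals $I$ at zero. The log determinant of the right side therefore integrates to zero. Concavity of $\log\det$ and (6) give $\kappa-2\psi\le0$.

*Step 3: An analytic solution of $b\,\mathcal G=h$.* Let $\mathcal N=[-h/\sqrt2,\ I+hO^\top]$, so that $\mathcal N\mathcal G=0$. With $h_1=hG^{-1}=(I+hO^\top)^{-1}h$,

$$
\det\mathcal N\mathcal N^*=|\det G|^2\det\big(I+\tfrac12h_1h_1^*\big)=\det\mathcal G^*\mathcal G.
$$

Factor $\mathcal N\mathcal N^*=oo^*$, and set $Y=(o(0)o(0)^*)^{-1}$. Jensen's formula gives $-\log\det Y=\kappa$. Define the analytic function

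$$
b=\sqrt2\,\Big([0,\ I]-(o(0)^*)^{-1}o^{-1}\mathcal N\Big).
$$

Then $b\,\mathcal G=h$, and the first block of $b(0)$ vanishes. The rows of $o^{-1}\mathcal N$ are orthonormal on the circle, and $\mathcal N(0)=[0,I]$. Expanding the square and using the mean value property,

$$
\int\|b\|_F^2=2(n_x-\operatorname{tr}Y)\le-2\log\det Y=2\kappa.\tag{19}
$$

*Step 4: Increasing the spectral density.* Put $k=[I,0]-Fb$, so that $k\mathcal G=G-Fh$. By (9), under $Q^\circ$,

$$
\Sigma_w=k\,\mathcal G(\mathcal G^*\mathcal G)^{-1}\mathcal G^*\,k^*\le kk^*,
$$

because the middle factor is an orthogonal projection.

Suppose $J(K,\cdot)$ is bounded below on $\mathcal P$. By Lemmas 2 and 4, $\Psi\ge0$. Hence

$$
\int\operatorname{tr}(\Psi\Sigma_w)\le\int\Big(\|k\|_F^2+2\operatorname{Re}\operatorname{tr}\big[(Xk)^*Lk\big]-|1-z|^2\|Xk\|_F^2\Big).\tag{20}
$$

Since the first block of $b(0)$ is zero, $\int\|k\|_F^2=n+\int\|Fb\|_F^2$. Also,

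$$
Lk=L[I,0]-(1-z)\tilde Fb,\qquad\tilde F=NA^{1/2}(I-zA)^{-1}.
$$

The constant $L[I,0]$ contributes nothing to (20), because $Xk$ is analytic and vanishes at zero. Completing the square bounds the integral of the last two terms in (20) by $\int\|\tilde Fb\|_F^2$.

For each eigenvalue $a$ of $A$, we have $|1-az|^2=(1-a)^2+a|1-z|^2$ on the circle. It follows that $F^*F+\tilde F^*\tilde F=A\le I$. By (19), the right side of (20) is at most $n+2\kappa$. Substitution in (8) gives

$$
2\bar J(K,Q^\circ)\le2\psi+3\kappa\le8\psi.
$$

Lemma 2 and Proposition 2 complete the proof. □

## Appendix C. Proof of Theorem 2

Put $\varphi_t=S^{1/2}f_t$, $\hat C=S^{-1/2}CS^{-1/2}$, and $H=A^{-1/2}MS^{-1/2}$. Then

$$
\eta^v_{t+1}=\varphi_{t+1}-\hat C\varphi_t,\qquad y_t=H\varphi_t,\qquad O_v=AN^{-1}H.
$$

Because $h'(0)=[0,H]$, Cauchy's estimate gives $\|H\|\le1$.

**(i)** In normalized coordinates, Condition 1 says that $C$ is symmetric and positive semidefinite. Since $\hat C$ is similar to the stable matrix $S^{-1}C$, we have $0\le\hat C<I$. Let $\Theta=A^{1/2}(I+A^{1/2})^{-1}$, so that $0<\Theta<\frac12I$, and define

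$$
D_1=O_v^\top\Theta H,\qquad D_2=O_v^\top(I-\Theta)H,\qquad D_3=H^\top\Theta^2H.
$$

All three matrices are symmetric and positive semidefinite. The identity $AN^{-1}(I-2\Theta)=\Theta^2$ and the bound $O_vO_v^\top\le I$ give

$$
D_2-D_1=D_3,\qquad D_1^2\le D_3\le\tfrac14I.\tag{21}
$$

Choose factor parameters so that $E_t\varphi_{t+1}=(I+D_1)^{-1}(\hat C-D_2)\varphi_t$ and the innovation covariance of $\varphi$ is $\Omega_v=(I+D_1)^{-1}$. Both matrices $(I+D_1)\mp(\hat C-D_2)$ are positive definite. The process is therefore stable, with stationary covariance

$$
\tfrac12(I-\hat C+D_1+D_2)^{-1}+\tfrac12(I+\hat C-D_3)^{-1}.\tag{22}
$$

To check this, change coordinates by $(I+D_1)^{1/2}$. The transition matrix becomes a symmetric matrix $R$, and the covariance becomes $(I-R^2)^{-1}=\frac12(I-R)^{-1}+\frac12(I+R)^{-1}$.

Let $\bar y_t=(I-\Theta)y_t+\Theta E_ty_{t+1}$. The chosen dynamics give $E_t\eta^v_{t+1}=-O_v^\top\bar y_t$. Choose $B'$ so that $E_t\eta^u_{t+1}=-O_u^\top\bar y_t$. Then $d_t=-O^\top\bar y_t$, and the right side of (12) equals

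$$
-NA^{-1/2}\Theta\,E_t\Delta y_{t+1}=-(I-A^{1/2})E_t\Delta y_{t+1}.
$$

Thus $p_t=y_t$ satisfies the condition of Lemma 5. Three estimates finish the proof.

First, if the $D_i$ are replaced by zero, (22) is the covariance of $\varphi_t$ when $\eta$ is standard white noise. In that case $E|y_t|^2=\int\|h\|_F^2\le2\psi$. Restoring the $D_i$ decreases the first inverse in (22). It increases the second by $(I+\hat C-D_3)^{-1}D_3(I+\hat C)^{-1}$, whose trace is at most $\frac43\operatorname{tr}D_3$. Since $\|H\|\le1$,

$$
E|y_t|^2\le2\psi+\tfrac23\operatorname{tr}D_3.
$$

Second, apply convexity in an eigenbasis of $\Theta$, and use $\Omega_v\ge\frac23I$ and $\Theta\ge2\Theta^2$:

$$
E|d_t|^2\le E|y_t|^2_{I-\Theta}+E|E_ty_{t+1}|_\Theta^2=E|y_t|^2-\operatorname{tr}(\Theta H\Omega_vH^\top)\le E|y_t|^2-\tfrac43\operatorname{tr}D_3.
$$

Third, $\log(1+s)-s/(1+s)\le s^2/2$ for $s\ge0$. By (21),

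$$
\operatorname{tr}\Omega-n-\log\det\Omega\le\tfrac12\operatorname{tr}D_1^2\le\tfrac12\operatorname{tr}D_3.
$$

The right side of (11) is therefore at most $4\psi+(\frac23-\frac43+\frac12)\operatorname{tr}D_3\le4\psi$. By Lemma 2, $V_I\le2\psi$.

**(ii)** By part (i), we may assume $C<0$, so that $\hat C<0$. Let $m=MS^{-1/2}$, a column vector. We have $m^\top A^{-1}m=|H|^2\le1$ and $m^\top N^{-1}m=H^\top O_v\le1$. Since $A^{-1}+N^{-1}\ge4I$, it follows that $|m|^2\le\frac12$.

Take $\Omega=I$ and $d_t=(-O_u^\top y_t,0)$. The scalar $q_t=O_v^\top y_t$ satisfies $E_tq_{t+1}=\hat Cq_t$, and the right side of (12) is $mq_t$. Thus Lemma 5 applies with

$$
p_t=A^{1/2}y_t+mq_t/(1-\hat C).
$$

Now $|p_t|^2\le2|y_t|^2+q_t^2$ and $|d_t|^2=|y_t|^2-q_t^2$. Also $E|y_t|^2\le2\psi$ by (6). The right side of (11) is at most $6\psi$, so $V_I\le3\psi$. □

## Appendix D. Proof of Theorem 4

**Upper bound on $V$.** We have $2V=\log\det(I+W)\le\operatorname{tr}W$. This trace is the sum of the values (3), with $x_{-1}=0$, over the four initial factor values produced by unit shocks in $\omega$ and $\omega'$.

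In (3), let the minimizer set $\omega'_t=0$ and choose $e_t=\omega_t$ for $t\ge1$. Put $p_t=\sum_{j\ge t}Bf_j$. Summation by parts bounds the value by

$$
\sum_{t\ge1}|e_t|^2+\sum_{t\ge0}|p_t|^2.\tag{23}
$$

Let $i_1,i_2$ be the unit vectors of $\mathbb R^2$. Limits are taken as $\varepsilon\to0$ with $\delta$ fixed.

- From $e_0=s_0=i_1$, choose $s_t=(1-\delta^2)^ti_1$. Then $p_0\to0$, and both $e_t$ and $p_t$ tend to $-\delta^2s_{t-1}$ for $t\ge1$, with uniform geometric decay. Thus (23) tends to $2\delta^2/(2-\delta^2)\le2\delta^2$.

- From $e_0=s_0=i_2$, choose $e_t=(\varepsilon I+\varepsilon^2Z)s_t$ for $t\ge1$. Then $p_t=0$ for $t\ge1$, and $|p_0|\to\delta$. With $\rho=\varepsilon^2/(1-\varepsilon)$, we have $s_{t-1}=(I-\rho Z)s_t$, so $|s_{t-1}|_P^2\ge|s_t|_P^2+\rho|s_t|^2$. Hence $\rho\sum_{t\ge1}|s_t|^2\le\delta^2$, and (23) is at most $2\delta^2+o(1)$.

- From $e_0=0$ and $s_0=\varepsilon^2i_j$, for $j=1,2$, choose $e_t=0$. Then (23) is $O(\varepsilon^3)$.

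Adding these bounds gives $\limsup V\le2\delta^2$.

**Lower bound on $V_I$.** Suppose that, along a sequence $\varepsilon\to0$, there are parametric laws $Q$ in the original problem with $\sup_KJ(K,Q)\le\delta/3$. We derive a contradiction when $\delta$ is small.

*Step 1: Approximate dynamics.* In this step, $O(\cdot)$ refers to the $L^2(Q)$ norm, with constants that may depend on $\delta$. Let $p_t=M'f_t$, as in the proof of Proposition 1. Here $A_0$ is a multiple of the identity and $A_0^{-1}-I=O(\varepsilon^2)$. By (15) and the definition of $M'$,

$$
E|p_t|^2+2\mathbf R(Q)\le2\delta/3,\qquad E_t[r_{t+1}+\Delta p_{t+1}]=(A_0^{-1}-I)p_t=O(\varepsilon^2).\tag{24}
$$

Define $u$, $\omega$, and $\omega'$ under $Q$ through (1) and (14). Bounded entropy implies that $u_t/\varepsilon^2$, $\omega_t$, and $\omega'_t$ are $O(1)$. Consequently $e_t$, $\zeta_t:=\varepsilon s_t$, and $\pi_t:=D^{-1}p_t$ are all $O(1)$. Write

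$$
e_{t+1}=a_t+\nu_{t+1},\qquad a_t=E_te_{t+1},\qquad\mu_{t+1}=\pi_{t+1}-E_t\pi_{t+1}.
$$

Equations (14) and (24) give

$$
\Delta\zeta_{t+1}=O(\varepsilon),\qquad\Delta\pi_{t+1}=-e_t+\zeta_t+\varepsilon Z\zeta_t+\mu_{t+1}+O(\varepsilon^2).
$$

The process $m_t=s_t-e_t+\pi_t$ therefore satisfies $\varepsilon m_t=\zeta_t+O(\varepsilon)$ and

$$
\Delta m_{t+1}=\varepsilon Z\zeta_t+\mu_{t+1}+O(\varepsilon^2).
$$

Equating the covariances of $m_t$ and $m_{t+1}$ yields $Z\operatorname{Cov}\zeta_t+(\operatorname{Cov}\zeta_t)Z^\top+\operatorname{Cov}\mu_{t+1}=O(\varepsilon)$.

*Step 2: A limiting system.* Along a subsequence, $(e_t,\zeta_t,\pi_t,a_t,\nu_{t+1},\mu_{t+1})$ converges in law and in covariance to a centered Gaussian vector $(e,\zeta,\pi,a,\nu,\mu)$. The pair $(\nu,\mu)$ is independent of the other components. With

$$
e'=a+\nu,\qquad\pi'=\pi-e+\zeta+\mu,
$$

the vectors $(e,\zeta,\pi)$ and $(e',\zeta,\pi')$ have the same law. Their covariance has rank at most four, because $(e_t,\zeta_t,\pi_t)$ is a linear function of $f_t\in\mathbb R^4$. Moreover,

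$$
Z\operatorname{Cov}\zeta+(\operatorname{Cov}\zeta)Z^\top+\operatorname{Cov}\mu=0,\qquad\text{so}\qquad E|\zeta|^2=\operatorname{tr}(P\operatorname{Cov}\mu).\tag{25}
$$

Let $\Sigma_\nu=\operatorname{Cov}\nu$. Keeping only the entropy of $e_{t+1}$ and the second component of $p_t$ in (24), we get

$$
E|a|^2+\delta^2E\pi_2^2+(\operatorname{tr}\Sigma_\nu-2-\log\det\Sigma_\nu)\le2\delta/3.\tag{26}
$$

From now on, constants in $O(\cdot)$ are absolute. By (26), $\Sigma_\nu=I+O(\sqrt\delta)$.

The equality $E[\zeta^\top\pi']=E[\zeta^\top\pi]$ gives $E|\zeta|^2=E[\zeta^\top e]=E[\zeta^\top e']=E[\zeta^\top a]$. Hence

$$
E|\zeta|^2\le E|a|^2\le2\delta/3.\tag{27}
$$

*Step 3: The case $\operatorname{Cov}\mu=0$.* By (25), $\zeta=0$, so $\pi'=\pi-e$. Equating the variances of $\pi_2$ and $\pi_2'$ gives $E[\pi_2e_2]=\frac12Ee_2^2\ge\frac12(\Sigma_\nu)_{22}$. On the other hand, (26) gives

$$
E[\pi_2e_2]=E[\pi_2'e_2']=E[\pi_2'a_2]\le\frac{\delta^2E\pi_2^2+E|a|^2}{2\delta}\le\frac13.
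$$

For small $\delta$, this contradicts $\Sigma_\nu=I+O(\sqrt\delta)$.

*Step 4: The case $\operatorname{Cov}\mu\ne0$.* By (25),

$$
\operatorname{Cov}\zeta=\int_0^\infty\exp(tZ)(\operatorname{Cov}\mu)\exp(tZ^\top)\,dt.
$$

The range of this matrix is a nonzero $Z$-invariant subspace of $\mathbb R^2$, so it is all of $\mathbb R^2$. Since $\Sigma_\nu>0$, the vector $(a+\nu,\zeta)$ has nonsingular covariance, and therefore so does $(e,\zeta)$.

The rank bound now forces $\pi=\Pi e+\Pi'\zeta$ for some matrices $\Pi$ and $\Pi'$. By equality in law, $\pi'=\Pi e'+\Pi'\zeta$. Subtracting gives $\Pi(a+\nu-e)=-e+\zeta+\mu$. Separating the independent parts, we find

$$
\mu=\Pi\nu,\qquad(\Pi-I)(e-a)=a-\zeta.
$$

We have $\operatorname{Cov}e\ge\Sigma_\nu$, while $a$ and $\zeta$ have $L^2$ norm $O(\sqrt\delta)$. It follows that $\Pi=I+O(\sqrt\delta)$, and hence $\operatorname{Cov}\mu=I+O(\sqrt\delta)$. Then (25) gives $E|\zeta|^2\ge\delta(1-O(\sqrt\delta))$, which contradicts (27) for small $\delta$. □
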